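# Two Tail Indices in Offline (Multi-Pass) Stochastic Gradient Descent with Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy tails in offline SGD are usually explained by approximation: online SGD has a power-law tail with some index $\alpha$, and a large dataset resembles an infinite stream. We determine the tails of offline SGD as it is normally run, with a fresh shuffle in every epoch, and show that this explanation fails for the tail index. For least squares, the stationary distribution has an exact power-law tail. As the sample size $n$ grows, its index converges almost surely to a number $\beta$ that is *strictly larger* than $\alpha$ and is given by a relative-entropy variational formula. The online exponent describes the tail at a large threshold $t$ if and only if $\log t=o(n)$, and we compute the crossover from $\alpha$ to $\beta$. The gap can be exponential: for Gaussian features and a small step size $\eta$, we have $\alpha=\mathcal O(1/\eta)$ but $\beta=e^{\Theta(1/\eta)}$. On the logarithmic scale, the two indices and the crossover persist for a class of non-convex losses that includes softplus, GELU and SiLU neurons.

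## 1 Introduction

Consider minimizing a population risk $x\mapsto\mathbb E[f(x,Z)]$ over $\mathbb R^d$, where $Z$ has law $\mu$ on a standard Borel space $\mathsf Z$. One SGD step with step size $\eta$ on a batch $w=(z_1,\dots,z_b)$ is the map

$$F_w(x)=x-\frac\eta b\sum_{j=1}^b\nabla f(x,z_j).\tag{1}$$

*Online* SGD applies (1) to fresh i.i.d. batches. *Offline* SGD has only the first $n=mb$ terms of an i.i.d. sequence $Z_1,Z_2,\dots$. In its standard implementation, *random reshuffling*, each epoch permutes these points uniformly, cuts them into $m$ batches, and applies (1) to each batch in turn. Given the data, the end-of-epoch iterates form a Markov chain. We write $X^{(n)}_\infty$ for a sample from a stationary distribution of this chain.

Online SGD can produce power laws from light-tailed data [2, 3, 4]. Pavasovic, Durmus and Şimşekli [1] asked what remains of this effect when the data are finite. For independently resampled batches and $\alpha>1$, they bound the offline tail by multiples of $t^{-\alpha}$, up to an additive error of order $n^{-1/2}/t$ in the quadratic case. The bound identifies a power law up to thresholds polynomial in $n$. They leave non-convex losses open.

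Damek and Mentemeier [4] later observed that a theorem of Guivarc'h and Le Page [5] gives exact power laws for i.i.d. sampling from a finite set. Jiao and Keller-Ressel [6] bounded the index of a finite-data diffusion approximation. Exact exponents for nonlinear recursions are known when the maps are asymptotic to similarities [8], and the tails of a ReLU gate have been studied empirically [9]. For reshuffling, the literature has concentrated on convergence rates and expected updates [10, 11, 12]. We know of no earlier determination of its tail index.

**Main problem and contributions.** Does offline SGD inherit the online tail index as $n\to\infty$? We show that under reshuffling it does not.

Let $\Lambda_\nu(s)$ be the exponential growth rate of the $s$-th moment of online SGD far from the origin, when the data have law $\nu$. The two indices are the positive roots of

$$\Lambda_\mu(\alpha)=0\qquad\text{and}\qquad\inf_\nu\big\{\Lambda_\nu(\beta)+b\,\mathrm{KL}(\mu\|\nu)\big\}=0.$$

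The mechanism is as follows. An online excursion can use atypical samples as well as an atypical order. An excursion lasting many epochs must use every sample equally often, so it can exploit only the order and the grouping into batches.

Theorem 2 treats least squares, and Theorem 3 treats non-convex losses. Both rest on matching large deviation bounds for one epoch (Theorem 4). Section 4 evaluates $\beta$ and verifies the assumptions in examples.

Several ideas come from elsewhere. Enforcing sample frequencies by Lagrange multipliers is Morita's constrained annealing [13]. Matrix products with fixed frequencies appear in physics [14], and related variational formulas appear in multifractal analysis [15]. Large deviations for empirical measures sampled without replacement are classical [16, §7.2], as is the use of controlled processes for lower bounds [17]. An analogous comparison of tails, between cyclic and i.i.d. step sizes, is in [7].

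## 2 Preliminaries and Technical Background

### 2.1 Notation and preliminary definitions

The parameters $d,b,\eta$ are fixed, and $n=mb\to\infty$. "Almost surely" refers to the data sequence, and probabilities for the offline algorithm are conditional on the data. Under $\mathbb P_x$, the iterates of one epoch are $X_0=x,X_1,\dots,X_m$. Under $\mathbb E_\nu$, all samples are i.i.d. with law $\nu$.

The letter $u$ always denotes a unit vector. We write $\langle x\rangle=1+\|x\|$ and $\mu(\phi)=\int\phi\,\mathrm d\mu$. Let $\mathcal N$ be the set of probability measures with a positive, bounded density with respect to $\mu$.

**Definition 1.** The *tail exponent at level* $t>1$ is

$$\alpha_n(t)=-\frac{\log\mathbb P(\|X^{(n)}_\infty\|>t)}{\log t}.$$

### 2.2 Heavy tails in affine recursions

A semigroup of matrices is *strongly irreducible* if it preserves no finite union of nonzero proper subspaces. It is *proximal* if some element has a unique, simple eigenvalue of maximal modulus. A subsemigroup of $\mathrm{GL}_d(\mathbb R)$ has both properties if its Zariski closure does [5, §1].

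**Theorem 1** ([5, Theorem C], finitely supported case). *Let $d\ge2$, and let $x\mapsto\Pi_kx+y_k$ be i.i.d. invertible affine maps taking finitely many values, with no common fixed point. Suppose that the linear parts generate a strongly irreducible, proximal semigroup and have a negative top Lyapunov exponent. Put $\mathsf k(s)=\lim_K(\mathbb E\|\Pi_K\cdots\Pi_1\|^s)^{1/K}$, and suppose $\mathsf k(s_*)=1$ for some $s_*>0$. Then the stationary law $\pi$ is unique, and $t^{s_*}\pi(\|x\|>t)$ converges to a limit in $(0,\infty)$.*

## 3 Main results

### 3.1 Quadratic objectives

Let $z=(a,q)$ and $f(x,z)=\frac12(a^\top x-q)^2$. Then $F_w$ is affine, with linear part $M_w=\mathrm I_d-\frac\eta b\sum_ja_ja_j^\top$. For $\nu\in\mathcal N$ and $s\ge0$, put

$$\Lambda_\nu(s)=\lim_{\ell\to\infty}\frac1\ell\log\mathbb E_\nu\|M_{W_\ell}\cdots M_{W_1}\|^s.$$

**Assumption 1.** We have $d\ge2$. The pair $(a,q)$ has a positive density on $\mathbb R^{d+1}$ and finite moments of all orders, and $a$ has a bounded density. Online SGD is stable, in the sense that $\Lambda_\mu(s)<0$ for some $s>0$.

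Under this assumption, $\Lambda_\mu$ has a unique positive root $\alpha$, the online index. For $\theta\in[0,1]$ and $\tau>0$, define

$$\Psi_\theta(s)=\inf_{\nu\in\mathcal N}\big\{\theta\Lambda_\nu(s)+b\,\mathrm{KL}(\mu\|\nu)\big\},\qquad\beta=\sup\{s:\Psi_1(s)<0\},\tag{2}$$

$$\mathcal I(\tau)=\inf_{K\in\{0,1,\dots\},\ \theta\in[0,1]}\ \sup_{s\ge0}\big\{s\tau-K\Psi_1(s)-\Psi_\theta(s)\big\}.\tag{3}$$

In (3), the excursion lasts $K$ full epochs and a fraction $\theta$ of another.

**Theorem 2.** *Under Assumption 1, we have $\alpha<\beta<\infty$, and $\mathcal I(\tau-)>\alpha\tau$ for every $\tau>0$. Almost surely, the following hold.*

*(a) For all large $n$, the stationary distribution is unique, and there are $\beta_n,c_n\in(0,\infty)$ such that*

$$\lim_{t\to\infty}t^{\beta_n}\,\mathbb P(\|X^{(n)}_\infty\|>t)=c_n.$$

*Moreover, $\beta_n\to\beta$.*

*(b) If $t_n\to\infty$ and $m^{-1}\log t_n\to\tau\in[0,\infty]$, then*

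$$\begin{cases}\alpha_n(t_n)\to\alpha&\text{if }\tau=0,\\ \text{all limit points of }\alpha_n(t_n)\text{ lie in }[\mathcal I(\tau-)/\tau,\ \mathcal I(\tau+)/\tau]&\text{if }0<\tau<\infty,\\ \alpha_n(t_n)\to\beta&\text{if }\tau=\infty.\end{cases}\tag{4}$$

Since $\mathcal I$ is nondecreasing, the middle line gives the limit $\mathcal I(\tau)/\tau$ for all but countably many $\tau$. Passing to subsequences shows that $\alpha_n(t_n)\to\alpha$ if and only if $\log t_n=o(n)$.

Thus the approximate power law proposed in [1] holds for reshuffling, on the logarithmic scale, at all subexponential thresholds and no further. In particular, every moment of order in $(\alpha,\beta)$ is infinite for online SGD and finite for reshuffling on all sufficiently large datasets.

### 3.2 Non-convex objectives

We now let $f(\cdot,z)$ be continuously differentiable, with a gradient that is positively homogeneous up to a bounded term.

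**Assumption 2.**

(a) There is a measurable $h$ such that $h(\cdot,z)$ is continuous, $h(tx,z)=t\,h(x,z)$ for $t\ge0$, and

$$\|h(x,z)\|\le L(z)\|x\|,\qquad\|\nabla f(x,z)-h(x,z)\|\le L(z),$$

where $L(Z)$ has finite moments of all orders. Put $G_w(x)=x-\frac\eta b\sum_jh(x,z_j)$.

(b) The variable $\iota(W)=\min_u\|G_W(u)\|$ has a finite negative moment.

(c) For all $\nu\in\mathcal N$ and $s\ge0$, the quantity $\frac1\ell\log\mathbb E_\nu\|G_{W_\ell}\circ\dots\circ G_{W_1}(u)\|^s$ converges, uniformly in $u$, to a constant $\Lambda_\nu(s)$.

(d) There is an integer $j_0$ with the following property. For every $R'$ there are sets $E_1,\dots,E_{j_0}$ of positive $\mu$-measure such that each $x$ has an index $j$ with $\|F_w(x)\|\ge R'\langle x\rangle$ for all $w\in E_j^b$.

Part (b) limits how often a step nearly annihilates the iterate. Part (c) is an irreducibility condition, and part (d) expresses that the data are unbounded. The next assumption is the Kesten condition for online SGD.

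**Assumption 3.** There is $\alpha>0$ such that $\Lambda_\mu<0$ on $(0,\alpha)$ and $\mathbb E_\mu\|G_{W_\ell}\circ\dots\circ G_{W_1}(u)\|^\alpha$ is bounded away from $0$ and $\infty$, uniformly in $\ell$ and $u$.

Define $\Psi_\theta$, $\beta$ and $\mathcal I$ by (2) and (3).

**Theorem 3.** *Under Assumptions 2 and 3, we have $\alpha<\beta\le\infty$, and $\mathcal I(\tau-)>\alpha\tau$ for every $\tau>0$. Every stationary law $\pi$ of online SGD satisfies $\pi(\|x\|>t)=t^{-\alpha+o(1)}$.*

*Almost surely, reshuffling has a stationary law for all large $n$. For any choice of these laws, (4) holds whenever $m^{-1}\log t_n\to\tau$ and $\log t_n/\log n\to\infty$.*

The main step concerns a single epoch. For $s,R>0$ and $0\le k\le m$, set

$$A_n(k)=\sup_x\mathbb E_x\Big[\Big(\frac{\|X_m\|}{\|X_{m-k}\|}\Big)^s;\ \|X_j\|>R\text{ for }m-k\le j\le m\Big].$$

Also put $J_\theta(\tau)=\sup_{s\ge0}\{s\tau-\Psi_\theta(s)\}$.

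**Theorem 4.** *Let Assumption 2 hold.*

*(a) Fix $s,\epsilon>0$ and $\nu\in\mathcal N$, and let $R$ be large enough. Almost surely, for all large $n$ and all $k\le m$,*

$$\log A_n(k)\le k(\Lambda_\nu(s)+\epsilon)+n\,\mathrm{KL}(\mu\|\nu)+e_n,$$

*where $e_n=o(n)$. If $\nu=\mu$, then $e_n=\mathcal O(\log n)$.*

*(b) Fix $\theta\in(0,1]$, $\tau>0$ and $0<v<\tau/\theta$. Almost surely, for every sequence $k=k_n\to\infty$ with $k\le\theta m$, and with $k=m$ if $\theta=1$,*

$$\liminf_{n\to\infty}\frac1k\log\inf_x\mathbb P_x\big(\|X_m\|\ge e^{kv}\langle X_{m-k}\rangle\big)\ge-\frac{J_\theta(\tau)}\theta.$$

Part (b) is the harder one. Its proof chooses samples in response to the current iterate, so as to force growth, while still using each data point exactly once.

## 4 Examples

### 4.1 Linear regression

**Theorem 5.** *Consider least squares under Assumption 1.*

*(a) Suppose that $b=1$ and that the law of $a$ is rotation invariant. Let $g_s(a)=\int\|(\mathrm I_d-\eta aa^\top)u\|^s\,\mathrm du$, where $\mathrm du$ is the uniform law on the sphere. Then*

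$$\Lambda_\mu(s)=\log\mathbb E\,g_s(a),\qquad\Psi_1(s)=\mathbb E\log g_s(a).$$

*(b) Let $a\sim\mathrm N(0,\Sigma)$, and fix any $b$. As $\eta\to0$,*

$$\alpha=\mathcal O(b/\eta),\qquad\eta\log\beta\to1/\lambda_{\max}(\Sigma).$$

In (a), reshuffling moves the logarithm inside the expectation. For example, $g_2(a)=1+((1-\eta\|a\|^2)^2-1)/d$. The threshold for infinite variance is therefore $\mathbb Eg_2=1$ online and $\mathbb E\log g_2=0$ under reshuffling. Part (b) also shows that $\beta$ is not a function of the ratio $\eta/b$.

### 4.2 Single neurons

Let $f(x,z)=\frac12(\sigma(a^\top x)-q)^2$, where $\sigma$ is the identity, softplus, GELU or SiLU. The last three choices give non-convex losses. Take $h(x,z)=\psi(a^\top x)a$, with $\psi(r)=r$ for the identity and $\psi(r)=\max(r,0)$ otherwise.

**Proposition 6.** *For these losses, the conditions on $d$ and $(a,q)$ in Assumption 1 imply Assumption 2. If also $\Lambda_\mu(s)<0$ for some $s>0$, which is the case for all small $\eta$, then Assumption 3 holds and $\beta<\infty$.*

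## 5 Conclusion

Offline SGD with reshuffling has two tail exponents. The online exponent governs thresholds that are subexponential in the sample size. A strictly larger one governs the far tail and decides which moments exist. More data does not close the gap.

**Limitations.** The dimension is fixed, and we give no rate for $\beta_n\to\beta$. The exponents separate at exponentially small probabilities, so the gap concerns moments and will not be visible in histograms such as those of [1]. For non-convex losses we obtain exponents but not Pareto constants. Networks with several neurons are not covered by our examples.

# APPENDIX

- Section A lists the standard tools.
- Section B studies $\Psi_\theta$ and constructs the steering rule.
- Section C proves Theorems 2–5 and Proposition 6.

## A Additional Technical Background

**(E1) Minimax** [18]. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function on $\mathcal X\times\mathcal Y$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_y=\inf_y\max_x$.

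**(E2) Entropy** [16, 17]. The Gibbs formula reads $\log P(e^\Xi)=\sup_Q\{Q(\Xi)-\mathrm{KL}(Q\|P)\}$. Relative entropy does not increase under measurable maps. On a finite alphabet $\mathcal P$, the number of sequences of length $n$ with a given attainable empirical law $p$ lies between $(n+1)^{-|\mathcal P|}e^{nH(p)}$ and $e^{nH(p)}$, where $H$ is entropy. For $0<N<n$, Stirling's formula gives the sharper bound $\binom nN\ge e^{nH(N/n)}/\sqrt{8N}$.

**(E3) U-statistics** [19, Chapter 5]. A U-statistic with an integrable kernel is a reverse martingale in $n$, and it converges almost surely to its mean.

**(E4) Remez inequality** [20]. Let $p$ be a polynomial of degree at most $k$ on $\mathbb R^N$, let $B$ be a ball, and let $E\subset B$ have positive volume. Then $\sup_B|p|\le(4N|B|/|E|)^k\sup_E|p|$.

**(E5) Conjugates** [21, Theorem 16.4]. For two finite convex functions on $[0,\infty)$, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained.

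## B Technical Lemmas

Assumption 2 is in force. A *block* is a sequence $\mathbf z=(w_1,\dots,w_\ell)\in\mathsf Z^{b\ell}$, and $F_{\mathbf z},G_{\mathbf z}$ denote the corresponding compositions.

Put $\chi=1+2\eta L$ and $D(w)=1+\iota(w)^{-1}\prod_j\chi(z_j)$. Assumption 2(a) gives

$$\frac{\|x\|}{D(w)}\le\|G_wx\|\le\|x\|\prod_j\chi(z_j),\qquad\|F_wx\|\le\max(1,\|x\|)\prod_j\chi(z_j),\qquad\langle F_wx\rangle\ge\frac{\langle x\rangle}{D(w)}.\tag{5}$$

By Assumption 2(b), $\mathbb E_\mu D^{\delta_0}<\infty$ for some $\delta_0>0$. Letting $x=tu$ with $t\to\infty$ in Assumption 2(d) shows that

$$\text{each }u\text{ has an index }j\text{ with }\|G_wu\|\ge R'\text{ for all }w\in E_j^b.\tag{6}$$

Let $\Phi$ be the set of $\phi\in L^1(\mu)$ that are bounded above. For $\phi\in\Phi$, define

$$\Lambda_{\ell,u}(s,\phi)=\frac1\ell\log\mathbb E_\mu\Big[\|G_{\mathbf Z}u\|^s\,e^{\sum_{i\le b\ell}\phi(Z_i)}\Big].$$

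By Assumption 2(c), this converges uniformly in $u$ to $\Lambda(s,\phi)=\Lambda_\nu(s)+b\log\mu(e^\phi)$, where $\nu\propto e^\phi\mu$. The limit is jointly convex by Hölder's inequality, and it is nondecreasing in $\phi$. By homogeneity, $\ell\inf_u\Lambda_{\ell,u}$ is superadditive in $\ell$.

With $v_0=-\mathbb E_\mu\log D$, Jensen's inequality gives

$$\Lambda(s,\phi)\ge sv_0+b\mu(\phi).\tag{7}$$

Finally, (2) can be rewritten as

$$\Psi_\theta(s)=\inf_{\phi\in\Phi}\big\{\theta\Lambda(s,\phi)+b(1-\theta)\log\mu(e^\phi)-b\mu(\phi)\big\}.\tag{8}$$

**Lemma 1.** *Let $\theta\in(0,1]$.*

*(a) $\Psi_\theta$ is finite, convex and continuous on $[0,\infty)$, with $\Psi_\theta(0)=0$ and $\Psi_\theta\le\theta\Lambda_\mu$. The ratio $\Psi_\theta/\theta$ is nonincreasing in $\theta$.*

*(b) Under Assumption 3, $\Psi_\theta(\alpha)<0$.*

*(c) Under Assumption 3, if $s>\alpha$, then $\Psi_\theta(s)>0$ for all small $\theta$.*

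*Proof.* (a) Convexity follows from (8). By (7) and the choice $\nu=\mu$,

$$\theta sv_0\le\Psi_\theta(s)\le\theta\Lambda_\mu(s)\le\theta b\log\mu(\chi^s).$$

This gives finiteness and continuity at $0$. The monotonicity is clear from (2).

(b) Let $V(x)=\liminf_\ell\mathbb E_\mu\|G_{\mathbf Z}x\|^\alpha$. By Assumption 3, $V(x)$ is comparable to $\|x\|^\alpha$. By Fatou's lemma, $\mathbb E_\mu V(G_Wx)\le V(x)$.

Let $\mu'=j_0^{-1}\sum_j\mu(\cdot\,|E_j)$. Apply (6) to batches $(z,\dots,z)$. It shows that, for every $u$, the event $\eta\|h(u,z)\|\ge R'-1$ has $\mu'$-probability at least $1/j_0$. With probability at least $1/2$, a further $b-1$ samples from $\mu$ have $L$ bounded by a fixed constant. Hence, for $R'$ large,

$$\int V(G_wu)\,(\mu'\otimes\mu^{\otimes(b-1)})(\mathrm dw)\ge2V(u)\quad\text{for all }u.$$

The density of $\mu'$ is bounded. So for small $t>0$, the measure $\nu_t=(1+t)\mu-t\mu'$ lies in $\mathcal N$, and $\mathrm{KL}(\mu\|\nu_t)=\mathcal O(t^2)$. Expanding $\nu_t^{\otimes b}$ gives, uniformly in $u$,

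$$\mathbb E_{\nu_t}V(G_Wu)\le(1-bt+\mathcal O(t^2))V(u).$$

Iterating yields $\Lambda_{\nu_t}(\alpha)\le-bt+\mathcal O(t^2)$. Thus $\Psi_\theta(\alpha)\le-\theta bt+\mathcal O(t^2)<0$.

(c) By convexity, $\Lambda_\mu(s)>0$. Using (5), choose $\ell$ and $T$ with $\inf_u\mathbb E_\mu[\|G_{\mathbf Z}u\|^s\wedge T]\ge3$. By Pinsker's inequality there is $\delta>0$ such that $\mathrm{KL}(\mu\|\nu)\le\delta$ implies $\inf_u\mathbb E_\nu\|G_{\mathbf Z}u\|^s\ge2$. For such $\nu$, superadditivity gives $\Lambda_\nu(s)\ge\ell^{-1}\log2$. For every other $\nu$, (7) gives

$$\theta\Lambda_\nu(s)+b\,\mathrm{KL}(\mu\|\nu)\ge\theta sv_0+(1-\theta)b\delta,$$

which is positive for small $\theta$. ∎

Given a finite partition $\mathcal P$ of $\mathsf Z$, a *word* is a product of $b\ell$ cells. We write $\bar\nu$ for the law that $\nu$ induces on $\mathcal P$.

**Lemma 2.** *Given $\ell$ and $\zeta>0$, there are $R\ge1$ and a finite partition into cells of positive measure, with a distinguished cell $B_0$, such that:*

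- *$\mu(B_0)\le\zeta$, and $\chi$ varies by at most a factor of $2$ on every other cell;*
- *if $\|x\|\ge R$ and $\mathbf z,\mathbf z'$ lie in the same word avoiding $B_0$, then*

$$\Big\|\frac{F_{\mathbf z'}(x)}{\|x\|}-G_{\mathbf z}\Big(\frac x{\|x\|}\Big)\Big\|\le\zeta.$$

*Proof.* The law of $h(\cdot,Z)$ on the separable Banach space $C(\mathbb S^{d-1};\mathbb R^d)$ is tight. Choose $B_0$ with $\mu(B_0)\le\zeta$ so that, outside it, $L$ is bounded and $h(\cdot,z)$ ranges over a relatively compact set. By (6), $L$ is essentially unbounded, so $\mu(B_0)>0$.

Partition the complement into finitely many cells on which $\chi$ varies by at most a factor of $2$ and $h(\cdot,z)$ varies by at most $\delta$. Merge null cells into $B_0$.

For batches avoiding $B_0$, the maps $G_w$ are uniformly bounded and equicontinuous on bounded sets. If $w,w'$ have the same cells and $T\ge R$, then

$$\|F_{w'}(Ty)/T-G_w(y)\|\le\eta\delta\|y\|+C/R.$$

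Induction over the $\ell$ steps gives the claim for $\delta$ small and $R$ large. ∎

The next lemma selects the distribution $\gamma$ of the samples that are saved for the end of the epoch.

**Lemma 3.** *Let $J_\theta(\tau)<\infty$ and $0<v<\tau/\theta$. There are $c\ge0$, $\delta>0$ and probability measures $\gamma,\gamma'\ge\delta\mu$ with $\theta\gamma+(1-\theta)\gamma'=\mu$, such that*

$$\theta c+b(1-\theta)\mathrm{KL}(\gamma'\|\mu)\le J_\theta(\tau),\tag{9}$$

$$\Lambda(s,\phi)\ge sv+b\gamma(\phi)-c\qquad\text{for all }s\ge0,\ \phi\in\Phi.\tag{10}$$

*Proof.* If $\theta=1$, take $\gamma=\gamma'=\mu$ and $c=J_1(\tau)$, and use (8).

Let $\theta<1$. The pairs of probability measures with $\theta\gamma+(1-\theta)\gamma'=\mu$ form a convex set that is weak-* compact in $L^\infty(\mu)^2$. Consider

$$\mathcal A=\theta[\Lambda(s,\phi)-b\gamma(\phi)]-s\tau-b(1-\theta)\mathrm{KL}(\gamma'\|\mu).$$

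It is concave and upper semicontinuous in the pair, and convex in $(s,\phi)$.

Fix $(s,\phi)$. By continuity there is a constant $\lambda$ for which $\phi'=\min(\phi-\lambda,-\log(1-\theta))$ satisfies $\mu(e^{\phi'})=1$. Take $\gamma'=e^{\phi'}\mu$. The corresponding $\gamma$ vanishes wherever $\phi'\ne\phi-\lambda$. By monotonicity,

$$\Lambda(s,\phi)-b\gamma(\phi)\ge\Lambda(s,\phi')-b\gamma(\phi').$$

Since $\mathrm{KL}(\gamma'\|\mu)=\gamma'(\phi')$, we obtain from (8) that

$$\mathcal A\ge\theta\Lambda(s,\phi')-b\mu(\phi')-s\tau\ge\Psi_\theta(s)-s\tau\ge-J_\theta(\tau).$$

By (E1), a single pair achieves this bound for all $(s,\phi)$. Define $c$ by equality in (9). Then (10) holds with $\tau/\theta$ in place of $v$, and taking $(s,\phi)=(0,0)$ shows $c\ge0$.

Now average this inequality with (7), with weights $1-\delta$ and $\delta$. This replaces $\gamma$ by $(1-\delta)\gamma+\delta\mu$ and $c$ by $(1-\delta)c$. Replace $\gamma'$ by $(1-\delta)\gamma'+\delta\mu$. Convexity of KL preserves (9), and (10) holds for small $\delta$. ∎

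In the next two lemmas, $\gamma,v,c$ are as in Lemma 3. We first show that (10) nearly holds at a finite block length that does not depend on $\phi$.

**Lemma 4.** *For all $S,\epsilon>0$ there is $\ell$ such that*

$$\Lambda_{\ell,u}(s,\phi)\ge sv+b\gamma(\phi)-c-\epsilon$$

*for all $u$, all $s\in[0,S]$ and all bounded $\phi$.*

*Proof.* Suppose instead that the inequality fails at $\ell_j=j!$ for some $(u_j,s_j,\phi_j)$, for every $j$. Adding a constant to $\phi_j$ changes both sides equally, so assume $\gamma(\phi_j)=0$. By (5),

$$\mathbb E_\mu\big[D(W)^{-S}e^{\sum_{i\le b}\phi_j(Z_i)}\big]\le e^{Sv}.$$

For small $p>0$, Hölder's inequality then gives

$$\mu(e^{p\phi_j})^b\le e^{pSv}\big(\mathbb E_\mu D^{Sp/(1-p)}\big)^{1-p}<\infty.$$

Since $\gamma\le\mu/\theta$, there is therefore $T$ with $b\gamma(\phi_j\wedge T)\ge-\epsilon/2$ for all $j$.

Along a subsequence, $s_j\to s$ and $\rho_j=e^{\phi_j\wedge T}\to\rho$ weakly in $L^2(\mu)$. On $\{0\le\rho\le e^T\}$, the functional $\gamma(\log\rho)$ is concave and, by Fatou's lemma, upper semicontinuous. It is thus weakly upper semicontinuous. Hence $\phi=\log\rho$ satisfies $b\gamma(\phi)\ge-\epsilon/2$. Because $\gamma\ge\delta\mu$, it follows that $\phi\in\Phi$.

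By (10) and Assumption 2(c), some fixed $\ell$ satisfies

$$\inf_u\Lambda_{\ell,u}(s,\phi)>sv-c-3\epsilon/4.$$

The tensor powers $\rho_j^{\otimes b\ell}$ converge weakly in $L^2$ to $\rho^{\otimes b\ell}$. The family $\{\|G_{\mathbf Z}u\|^{s'}:\|u\|=1,\ 0\le s'\le S\}$ is compact in $L^2$, by (5) and dominated convergence. Weak convergence is uniform on compact sets. So for large $j$,

$$\inf_u\Lambda_{\ell,u}(s_j,\phi_j)\ge\inf_u\Lambda_{\ell,u}(s_j,\phi_j\wedge T)>s_jv-c-\epsilon.$$

Since $\ell$ divides $\ell_j$, superadditivity gives the same bound at length $\ell_j$, a contradiction. ∎

**Lemma 5 (steering).** *For each $\epsilon\in(0,1)$ there are $\ell,R,C$, a finite partition into cells of positive measure, and laws $Q_x$ on words for $\|x\|\ge R$, with the following properties. Write $g_x(\omega)=\inf_{\mathbf z\in\omega}\log(\|F_{\mathbf z}x\|/\|x\|)$.*

1. *$|g_x|\le C$ on the support of $Q_x$, and $Q_x(g_x)\ge\ell(v-\epsilon)$.*
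2. *$\mathrm{KL}(Q_x\|\bar\mu^{\otimes b\ell})\le\ell(c+\epsilon)$.*
3. *Under $Q_x$, the expected number of occurrences of each cell $B$ is at most $(1+\epsilon)b\ell\gamma(B)$.*

*Proof.* Take $\ell$ from Lemma 4, with $S=2(c+1)/\epsilon$ and error $\epsilon/4$. Then apply Lemma 2 with a small $\zeta$, chosen below. Fix $x$, and put $u=x/\|x\|$ and $Y=\log\|G_{\mathbf Z}u\|$. Let $T_B$ count the samples of the block that lie in $B$.

Let $Q$ range over the laws on $\mathsf Z^{b\ell}$ with finite relative entropy to $\mu^{\otimes b\ell}$. Then $Q(|Y|)<\infty$, because $|Y|$ has an exponential moment. Fix $\lambda>0$. By Lemma 4 and the Gibbs formula, for every $(s,\phi)\in[0,S]\times[-\lambda,\lambda]^{\mathcal P}$,

$$\sup_Q\Big\{s(Q(Y)-\ell v)+\sum_B\phi_B\big(Q(T_B)-b\ell\gamma(B)\big)-\mathrm{KL}(Q\|\mu^{\otimes b\ell})\Big\}\ge-\ell(c+\epsilon/4).$$

By (E1), there is a single $Q$ with

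$$S(\ell v-Q(Y))^++\lambda\sum_B|Q(T_B)-b\ell\gamma(B)|+\mathrm{KL}(Q\|\mu^{\otimes b\ell})\le\ell(c+\epsilon/2).$$

Taking $\lambda$ large, we obtain

$$Q(Y)\ge\ell(v-\tfrac\epsilon2),\qquad\mathrm{KL}(Q\|\mu^{\otimes b\ell})\le\ell(c+\tfrac\epsilon2),\qquad Q(T_B)\le(1+\tfrac\epsilon2)b\ell\gamma(B).\tag{11}$$

Let $\mathcal G$ be the union of the words that avoid $B_0$ and contain a block with $\prod_i\iota(w_i)\ge\sqrt\zeta$. As $\zeta\to0$, we have $\mu^{\otimes b\ell}(\mathcal G^c)\to0$. On $\mathcal G$, Lemma 2 shows that $g_x$ is bounded uniformly in $x$, and that $|g_x-Y|=\mathcal O(\sqrt\zeta)$.

Put $\Xi=(1+Y^+)\mathbf 1_{\mathcal G^c}$. For every $\lambda'>0$, the Gibbs formula gives

$$\lambda'Q(\Xi)\le\ell(c+1)+\log\mathbb E_\mu e^{\lambda'\Xi}.$$

Since $Y^+\le\sum_i\log\chi(Z_i)$, the last term tends to $0$ with $\zeta$. As $\lambda'$ is arbitrary, $Q(\Xi)\to0$, uniformly in $x$.

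Let $Q_x$ be the law of the word under $Q(\cdot\,|\mathcal G)$. Splitting $Q$ over $\mathcal G$ and $\mathcal G^c$ gives

$$Q(\mathcal G)\,\mathrm{KL}(Q(\cdot\,|\mathcal G)\|\mu^{\otimes b\ell})\le\mathrm{KL}(Q\|\mu^{\otimes b\ell})+H(Q(\mathcal G)),$$

where $H$ is binary entropy. For small $\zeta$, properties 1–3 now follow from (11). ∎

## C Proofs

### C.1 Proof of Theorem 4

Given a partition, let $n_B$ be the number of data points in cell $B$, and put $\bar\mu_n=(n_B/n)_B$. A uniform permutation consists of two independent parts:

- a uniform ordering of each cell, called its *queue*;
- a uniform sequence of cell *labels* with counts $(n_B)$.

Each label takes the next sample from its queue.

**Part (a).** Choose $\ell$ with $\sup_u\mathbb E_\nu\|G_{\mathbf Z}u\|^s\le e^{\ell(\Lambda_\nu(s)+\epsilon/2)}$. Apply Lemma 2 with a small $\zeta$. Set $\bar\chi(B)=\sup_B\chi^s$ for $B\ne B_0$, and $\bar\chi(B_0)=3\mu(\chi^s\,|B_0)$.

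Fix the queues, extend them periodically, and first let the labels be i.i.d. with law $\bar\nu$. The *corrected growth* over a stretch of steps is the $s$-th power of the ratio of the final and initial norms, multiplied by $\bar\chi(B_0)/\chi(z)^s$ for each sample $z\in B_0$ that is used.

By Lemma 2 and (5), the expected corrected growth over one block started at $\|x\|>R$ is at most

$$\sup_u\mathbb E_\nu(\|G_{\mathbf Z}u\|+\zeta)^s+b\ell\,\nu(B_0)\bar\chi(B_0)\Big(\sum_B\nu(B)\bar\chi(B)\Big)^{b\ell-1}.$$

The two terms correspond to words without and with $B_0$. We have $\nu(B_0)\bar\chi(B_0)\le3\|\mathrm d\nu/\mathrm d\mu\|_\infty\,\mu(\chi^s\mathbf 1_{B_0})\to0$ as $\zeta\to0$. The other cells contribute at most $2^s\nu(\chi^s)$ to the sum. So for small $\zeta$, the display is at most $e^{\ell(\Lambda_\nu(s)+\epsilon)}$.

Iterate this bound. The expected corrected growth over the last $k$ steps, on the event of staying outside the ball, is at most $Ce^{k(\Lambda_\nu(s)+\epsilon)}$. The constant accounts for one incomplete block.

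Now condition the labels on having counts $(n_B)$, which recovers reshuffling. By (E2), this multiplies the bound by at most

$$(n+1)^{|\mathcal P|}e^{n\mathrm{KL}(\bar\mu_n\|\bar\nu)}.$$

Under this conditioning, the samples from $B_0$ used in the last $k$ steps form a terminal segment of their queue. List that queue backwards as $z_{(1)},z_{(2)},\dots$. Undoing the correction costs at most the factor

$$\Gamma=\sum_{j=0}^{n_{B_0}}\prod_{i\le j}\frac{\chi(z_{(i)})^s}{\bar\chi(B_0)},$$

which depends only on the queue. By Maclaurin's inequality, the mean of the $j$-th term is at most the $j$-th power of the average of $\chi^s/\bar\chi(B_0)$ over the data in $B_0$. That average tends to $1/3$, so $\mathbb E\Gamma\le2$ for large $n$.

Finally, $\mathrm{KL}(\bar\mu_n\|\bar\nu)\le\mathrm{KL}(\mu\|\nu)+o(1)$ almost surely. If $\nu=\mu$, it is $\mathcal O(n^{-1}\log n)$, by Hoeffding's inequality and the Borel–Cantelli lemma. Increasing $R$ only decreases $A_n(k)$. This proves (a).

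**Part (b).** We may assume $J_\theta(\tau)<\infty$. Choose $v'\in(v,\tau/\theta)$. Apply Lemma 3 with $v'$, and then Lemma 5 with a small $\epsilon<v'/2$. Put $N=kb$. Below, the constants in $\mathcal O(\cdot)$ do not depend on $\epsilon$ or on the partition. The $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $x$.

*Step 1: the composition of the last $N$ samples.* Let $U$ be the set of these samples. If $\theta=1$, put $N_B=n_B$. Otherwise, choose integers $N_B$ with sum $N$ and $|N_B-N\gamma(B)|\le1$. We claim that $U$ has counts $(N_B)$ with probability at least

$$\exp\Big\{-N\,\mathrm{KL}(\bar\gamma\|\bar\mu)-N\frac{1-\theta}\theta\mathrm{KL}(\gamma'\|\mu)-o(N)\Big\}.\tag{12}$$

This is trivial for $\theta=1$. For $\theta<1$, put

$$\hat\gamma=\Big(\frac{N_B}N\Big)_B,\qquad\hat\gamma'=\Big(\frac{n_B-N_B}{n-N}\Big)_B,\qquad\tilde\gamma=\frac{\bar\mu_n-\theta\hat\gamma}{1-\theta}.$$

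Then $\tilde\gamma\to\bar\gamma'$, which is positive. Moreover, $\hat\gamma'$ is a mixture of $\tilde\gamma$ and $\bar\mu_n$, with weight $\frac{N(1-\theta)}{\theta(n-N)}\le1$ on $\tilde\gamma$. So the counts are attainable. By (E2), their probability satisfies

$$\binom nN^{-1}\prod_B\binom{n_B}{N_B}\ge\exp\big\{-N\,\mathrm{KL}(\hat\gamma\|\bar\mu_n)-(n-N)\mathrm{KL}(\hat\gamma'\|\bar\mu_n)-o(N)\big\}.$$

Convexity of KL gives (12).

*Step 2: regularity of $U$.* Given the counts, the sets $U\cap B$ are independent uniform subsets, and $N_B/n_B\le2N/(\theta n)$ for large $n$. So any $b$ distinct data points all lie in $U$ with probability at most $(2N/(\theta n))^b$. By (E3) and Markov's inequality, with conditional probability at least $3/4$,

$$\sum_{w\subset U}D(w)^{\delta_0}\le C_0N^b.\tag{13}$$

Here the sum runs over ordered tuples of distinct points, and $C_0$ does not depend on $\epsilon$.

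Take the sets $E_j$ of Assumption 2(d) with $R'=Re^{A_0}$. The constant $A_0$ is fixed in Step 4 and does not depend on $n$. Each $E_j$ meets some cell in positive measure, and every $N_B\to\infty$. So with conditional probability tending to one, $U$ contains at least $b$ points of every $E_j$.

Condition on a set $U$ with both properties, and on the first $m-k$ steps. The order of $U$ is still uniform.

*Step 3: leaving the ball.* With probability at least $N^{-b}$, the next batch gives

$$\|X_{m-k+1}\|\ge Re^{A_0}\langle X_{m-k}\rangle.$$

Condition on such a batch, and on the queues of the remaining $N-b$ samples. The trajectory is now a function of the labels.

*Step 4: steering.* Let $r=\lfloor(1-2\epsilon)k/\ell\rfloor$. As an auxiliary experiment, draw $r$ successive words $\omega_i\sim Q_{x_i}$, where $x_i$ is the current iterate. Stop if $\|x_i\|<R$, or if a word asks for more samples than a cell has left.

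The variables $g_{x_i}(\omega_i)-\ell(v'-2\epsilon)$ are bounded and have conditional mean at least $\ell\epsilon$. By Hoeffding's lemma, a small negative multiple of their partial sums has an exponential that is a supermartingale. So we can fix $A_0$ such that, with probability at least $3/4$, these sums never fall below $-A_0$. On that event, every $x_i$ has norm at least $R$.

The cell counts of $\omega_i$ and the variables $\log(Q_{x_i}(\omega_i)/\bar\mu^{\otimes b\ell}(\omega_i))$ have bounded conditional second moments. By Doob's inequality, with probability tending to one, their partial sums stay within $o(k)$ of their compensators. The compensator of the count of $B$ is at most

$$(1+\epsilon)(1-2\epsilon)N\gamma(B)\le(1-\epsilon)N\gamma(B),$$

so no cell is exhausted.

Thus, with probability at least $1/2$, the experiment completes all $r$ blocks, ends at a norm of at least $e^{r\ell(v'-2\epsilon)}\langle X_{m-k}\rangle$, and has log-likelihood ratio at most $k(c+2\epsilon)$. Call the resulting label sequences *successful*. Their total mass under i.i.d. $\bar\mu$ labels is at least $\frac12e^{-k(c+2\epsilon)}$.

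We now compare with the true law of the labels. A successful sequence leaves $N'\sim2\epsilon N$ samples, with some empirical cell law $p$. Its true probability is the number of ways to complete it, divided by the total number of label sequences. By (E2), this equals its probability under i.i.d. $\bar\mu$ labels, multiplied by

$$\exp\big\{N\,\mathrm{KL}(\bar\gamma\|\bar\mu)-N'\,\mathrm{KL}(p\|\bar\mu)+o(N)\big\}.$$

Since $p(B)\le N_B/N'\le\mu(B)/(\theta\epsilon)$, we have $\mathrm{KL}(p\|\bar\mu)\le\log\frac1{\theta\epsilon}$. The true probability of success is therefore at least

$$\exp\big\{N\,\mathrm{KL}(\bar\gamma\|\bar\mu)-kc-\mathcal O(k\epsilon\log\tfrac1\epsilon)-o(k)\big\}.\tag{14}$$

*Step 5: using up the remaining samples.* Remove the conditioning on the unused parts of the queues. Given the past, the last $N'$ samples come in uniform order. By (13) and Jensen's inequality, each remaining batch satisfies

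$$\mathbb E\log D\le\delta_0^{-1}\log(C_0\epsilon^{-b}).$$

By Markov's inequality and (5), with probability at least $1/2$ these steps decrease $\log\langle X\rangle$ by at most $\mathcal O(k\epsilon\log\frac1\epsilon)$. For small $\epsilon$ and large $k$, this leaves $\|X_m\|\ge e^{kv}\langle X_{m-k}\rangle$.

Multiply the probabilities from the five steps. The terms $\mathrm{KL}(\bar\gamma\|\bar\mu)$ in (12) and (14) cancel. By (9), the product is at least

$$\exp\big\{-kJ_\theta(\tau)/\theta-\mathcal O(k\epsilon\log\tfrac1\epsilon)-o(k)\big\}.$$

Let $\epsilon\to0$ along a sequence. ∎

### C.2 Proof of Theorem 3

We apply Theorem 4 for only countably many parameter values, so one null set of data suffices.

**Strict inequalities.** Lemma 1(a,b) gives $\beta>\alpha$. Fix $\theta_0\in(0,1)$. In (3), take $s=\alpha$ if $K\ge1$ or $\theta\ge\theta_0$, and take $s=2\alpha$ otherwise. By Lemma 1,

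$$\mathcal I(\tau)\ge\min\big\{\alpha\tau-\Psi_{\theta_0}(\alpha),\ 2\alpha\tau-\theta_0\Lambda_\mu(2\alpha)\big\}.$$

The right side is continuous in $\tau$, and it exceeds $\alpha\tau$ when $\theta_0$ is small. Hence $\mathcal I(\tau-)>\alpha\tau$.

**Decomposition at the last visit to a ball.** For $0<s<\alpha$, Theorem 4(a) with $\nu=\mu$ gives

$$A_n(k)\le n^Ce^{-c_1k},\qquad c_1>0.\tag{15}$$

Consider a stationary trajectory with an epoch ending at time $0$. The probability that $\|X_{-Km}\|\le T$ and that the trajectory then stays outside the ball of radius $R$ is at most $(T/R)^sA_n(m)^K$. Letting $K\to\infty$ and then $T\to\infty$ shows that, for large $n$, the ball has been visited with probability one.

For $t>R$ and $0\le k<m$, let $P_{K,k}$ be the probability that $\|X_0\|>t$ and the last visit occurred at time $-Km-k-1$. Almost surely, $\max_{i\le n}\chi(Z_i)^b\le n$ for large $n$. By (5), the iterate after the last visit then has norm at most $Rn$. So for every exponent $s>0$, with the corresponding $A_n$,

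$$\mathbb P(\|X^{(n)}_\infty\|>t)=\sum_{K,k}P_{K,k},\qquad P_{K,k}\le(Rn/t)^sA_n(k)A_n(m)^K.\tag{16}$$

The same bounds apply to the chain started at the origin, uniformly in time. That chain is therefore tight. It is also Feller, so a stationary law exists.

**Upper bounds on the tail.** For $s<\alpha$, (15) and (16) bound the tail by $n^Ct^{-s}$. This handles $\tau=0$.

For $0<s<\beta$, choose $\nu$ with $\Lambda_\nu(s)+b\,\mathrm{KL}(\mu\|\nu)<0$. Theorem 4(a) gives $A_n(m)\le1/2$ and $A_n(k)\le e^{Cn}$. The tail is then at most $e^{C'n}t^{-s}$, which handles $\tau=\infty$.

For $0<\tau<\infty$, fix a rational $\tau'\in(0,\tau)$, let $t=e^{m\tau'}$, and let $0<I'<\mathcal I(\tau')$. By (15), the terms with $K\ge K_0$ sum to at most $e^{-mI'}$ if $K_0$ is large. For each $K<K_0$ and $\theta\in[0,1]$, (2) and (3) provide $s,\epsilon>0$ and $\nu,\nu'$ with

$$s\tau'-K\big[\Lambda_\nu(s)+\epsilon+b\,\mathrm{KL}(\mu\|\nu)\big]-\big[\theta(\Lambda_{\nu'}(s)+\epsilon)+b\,\mathrm{KL}(\mu\|\nu')\big]>I'.$$

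Each choice works on a neighborhood of $\theta$. By compactness, finitely many choices and one common $R$ suffice. Taking $\theta=k/m$, Theorem 4(a) and (16) give $P_{K,k}\le e^{-mI'+o(m)}$, uniformly in $k$. Hence $\liminf\alpha_n(t_n)\ge\mathcal I(\tau-)/\tau$.

**Lower bounds on the tail.** Suppose $\Psi_\theta$ has a positive root $s_\theta$, and let $\tau_\theta$ be a subgradient there. By Lemma 1(b) and convexity,

$$\tau_\theta>0,\qquad J_\theta(\tau_\theta)=s_\theta\tau_\theta.\tag{17}$$

Let $\tau=0$. By Lemma 1(b,c), the root $s_\theta$ exists for small $\theta$ and tends to $\alpha$ as $\theta\to0$. Apply Theorem 4(b) with $v<\tau_\theta/\theta$ and $k=\lfloor v^{-1}\log t_n\rfloor+1$. It gives

$$\limsup\alpha_n(t_n)\le\frac{s_\theta\tau_\theta}{\theta v}.$$

Let $v\uparrow\tau_\theta/\theta$ and then $\theta\to0$. This argument uses only $t_n\to\infty$ and $\log t_n=o(n)$.

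Let $\tau=\infty$ and $\beta<\infty$. Apply Theorem 4(b) with $\theta=1$ and $v<\tau_1$ in each of $\lfloor(mv)^{-1}\log t_n\rfloor+1$ consecutive epochs. This gives $\limsup\alpha_n(t_n)\le\beta\tau_1/v$. Let $v\uparrow\tau_1$.

Let $0<\tau<\infty$, and fix a rational $\tau'>\tau$ with $\mathcal I(\tau')<\infty$. Choose $(K,\theta)$ nearly optimal in (3) at $\tau'$. We may take $\theta>0$, since $(K,0)$ and $(K-1,1)$ give the same value. By (E5), this value equals $J_\theta(y)+KJ_1(y')$ for some $y,y'$ with $y+Ky'=\tau'$.

Apply Theorem 4(b) with parameter $y$ to the last $\lfloor\theta m\rfloor$ steps of one epoch, and with parameter $y'$ to the next $K$ full epochs. If $y\le0$ or $y'\le0$, omit that stage. Since $J_\theta\ge0$, omitting it neither lowers the growth nor raises the cost. We obtain $\limsup\alpha_n(t_n)\le\mathcal I(\tau')/\tau$. Letting $\tau'\downarrow\tau$ completes (4).

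**Online SGD.** For $0<s<\alpha$, Lemma 2 and (5) give $\ell,R$ with $\mathbb E_\mu\|F_{\mathbf Z}x\|^s\le\frac12\|x\|^s$ for $\|x\|>R$. Decomposing the $\ell$-step chain at its last visit to the ball shows that every stationary law has a finite $s$-th moment.

For the converse, repeat Steps 3 and 4 of Section C.1 with i.i.d. labels and infinite queues. Leaving the ball has probability bounded below, and no cell can be exhausted. So growth by $e^{k(v'-\mathcal O(\epsilon))}$ has probability at least $e^{-k(c+\mathcal O(\epsilon))}$, where $c\le J_\theta(\tau_\theta)/\theta$ by (9). By (17), the tail is at least $t^{-s_\theta-o(1)}$. Let $\theta\to0$. ∎

### C.3 Proof of Proposition 6

For each activation, $\sigma'$ and $\sigma\sigma'-\psi$ are bounded. For $r\ge0$, we also have $\sigma(r)\ge r/2$ and $\sigma'(r)\ge1/2$.

**Assumption 2(a).** Take $L=C(1+\|a\|^2+q^2)$.

**Assumption 2(b).** For each $u$, we have $G_wu=M_Tu$ for some $T\subset\{1,\dots,b\}$, where $M_T=\mathrm I_d-\frac\eta b\sum_{j\in T}a_ja_j^\top$. Thus

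$$\iota(w)\ge\min_T\frac{|\det M_T|}{\|M_T\|^{d-1}}.$$

Each determinant is a polynomial in the features, of degree at most $2d$, that equals $1$ at the origin. Apply (E4) on a ball of radius $\rho$, using the bounded density and the finite first moment. This gives

$$\mathbb P(|\det M_T|\le\epsilon)\le C\rho^{bd}\epsilon^{1/(2d)}+C/\rho.$$

Optimizing over $\rho$ gives a positive power of $\epsilon$, and (b) follows.

**Assumption 2(d).** Use the $2d$ sets $\{\|a-\rho e\|\le1,\ q\le-1\}$, where $e=\pm e_i$ and $\rho\ge2\sqrt d$. Given $x$, choose $e$ with $e^\top x\ge\|x\|/\sqrt d$. On the corresponding set, $a^\top x\ge\|x\|$, so $e^\top\nabla f(x,z)\ge(\rho-1)\langle x\rangle/4$. Hence $\|F_wx\|\ge(\eta(\rho-1)/4-1)\langle x\rangle$. Take $\rho$ large.

**Assumption 2(c).** Fix $\nu$ and $s$, and define

$$Pg(u)=\mathbb E_\nu\big[\|G_Wu\|^s\,g(G_Wu/\|G_Wu\|)\big].$$

Separate the event that all $\psi(a_j^\top u)$ vanish. This gives $Pg=\lambda g+P'g$, where $\lambda(u)=\nu(\psi(a^\top u)=0)^b$. The function $\lambda$ is continuous, and $\lambda_*=\max\lambda<1$.

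We claim that, for any unit vectors $u_j$ and Borel sets $S_j$ of the sphere,

$$P'(u_j,S_j)\to0\iff|S_j|\to0,\tag{18}$$

where $|\cdot|$ is surface measure. By (5), the weight $\|G_Wu\|^s$ lies between two positive integrable variables that do not depend on $u$. The feature law is equivalent to the standard Gaussian law. So it suffices to treat Gaussian features and $s=0$, and by rotation we may take all $u_j=u$.

The map $a\mapsto(a^\top u)a$ is even, and it is a diffeomorphism of the half-space $\{a^\top u>0\}$ onto itself. Hence, off the separated event, $\sum_j\psi(a_j^\top u)a_j$ has a law equivalent to Lebesgue measure on that half-space. The law of $G_Wu$ is then equivalent to Lebesgue measure on $\{y^\top u<1\}$, which contains a ball around the origin. Its direction therefore has a law equivalent to surface measure. This proves (18).

If $0\le g_j\le1$ and $\inf P'g_j\to0$, then (18) shows that $g_j\to0$ in measure, and so $\sup P'g_j\to0$. Consequently, for each $\epsilon>0$ there is $C$ such that $\sup P'g\le\epsilon\sup g+C\inf P'g$ for all bounded $g\ge0$. Writing $\overline p_\ell=\sup P^\ell1$ and $\underline p_\ell=\inf P^\ell1$, we get

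$$\overline p_{\ell+1}\le(\lambda_*+\epsilon)\overline p_\ell+C\underline p_{\ell+1}.\tag{19}$$

By supermultiplicativity, $\varrho=\lim\underline p_\ell^{1/\ell}$ exists and $\underline p_\ell\le\varrho^\ell$. Also $P^{\ell+1}1\ge P'(\lambda^\ell)$, so (18) gives $\varrho\ge\lambda_*$. Since $\epsilon$ is arbitrary, (19) yields $\overline p_\ell^{1/\ell}\to\varrho$. This is (c).

**Stability and Assumption 3.** We have

$$\mathbb E_\mu\|G_Wu\|^2\le1-2\eta\,\mathbb E\psi(a^\top u)^2+\eta^2\,\mathbb E\|a\|^4.\tag{20}$$

So $\Lambda_\mu(2)<0$ for small $\eta$. Next, (6) with $R'=e$ gives

$$\Lambda_\nu(s)\ge s+b\min_j\log\nu(E_j).\tag{21}$$

Under stability, the convex function $\Lambda_\mu$ therefore has a unique positive root $\alpha$, and it is negative on $(0,\alpha)$.

At $(\nu,s)=(\mu,\alpha)$ we have $\varrho=1$. Choose $\epsilon$ with $\lambda_*+\epsilon<1$. Then (19) shows that $\overline p_\ell$ is bounded, while submultiplicativity gives $\overline p_\ell\ge1$. Iterating (19) a fixed large number $j$ of times gives, for $\ell\ge j$,

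$$1\le\tfrac12+C\sum_{i<j}\underline p_{\ell-i}\le\tfrac12+C'\underline p_\ell.$$

The last step uses $\underline p_\ell\ge\underline p_{\ell-i}\,\underline p_1^{\,i}$. Assumption 3 follows.

**Finiteness of $\beta$ when $\psi(r)=\max(r,0)$.** One of two opposite half-spaces has mass at least $1/2$. So $\Lambda_\nu(s)\ge\log\lambda_*\ge-b\log2$.

Let $p=\min_j\mu(E_j)$. Reducing KL to the partition $\{E_j,E_j^c\}$ gives $\log\nu(E_j)\ge-(\mathrm{KL}(\mu\|\nu)+\log2)/p$. Average (21) and the bound $\Lambda_\nu(s)\ge-b\log2$, with weights $p$ and $1-p$. This yields $\Psi_1(s)\ge ps-2b\log2$, so $\beta<\infty$.

**Finiteness of $\beta$ for least squares.** Put $M_a=\mathrm I_d-\eta aa^\top$. Since $d\ge2$, we have $\|M_a\|=\max(1,\eta\|a\|^2-1)$. Hence

$$\kappa=\mathbb E\log\|M_a\|>0.$$

Partition feature space into cubes of side $\delta\le1/(8C_1)$, where $C_1=2d(1+\eta)$. If $a$ and all features of $w$ lie in one cube $B$, then $\|M_w-M_a\|\le\Delta$, where $\Delta=C_1\delta\|M_a\|$.

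The symmetric matrix $M_a$ has at most two distinct singular values, $\sigma_1\ge\sigma_2$.

- If $\sigma_1-\sigma_2\le3\Delta$, every such $M_w$ has least singular value at least $\sigma_1-4\Delta$.
- Otherwise, write $x=x_1+x_2$ along the two singular subspaces. Every such $M_w$ preserves the cone $\|x_2\|\le\|x_1\|$, and on it multiplies $\|x_1\|$ by at least $\sigma_1-\sqrt2\Delta$.

In both cases, any product of $\ell$ such matrices has norm at least $(\sigma_1-4\Delta)^\ell$. Hence

$$\Lambda_\nu(s)\ge b\log\nu(B)+s(\log\|M_a\|-8C_1\delta)\qquad\text{for all }a\in B.\tag{22}$$

Integrate (22) over $a$ under $\mu$. The partition has entropy at most $d\log(1/\delta)+C$, because $a$ has a finite first moment. Therefore

$$\Psi_1(s)\ge s(\kappa-8C_1\delta)-b\big(d\log(1/\delta)+C\big).$$

Taking $\delta=\min(\kappa,1)/(16C_1)$ gives

$$\beta\le\frac{2b}\kappa\Big(d\log\frac{16C_1}{\min(\kappa,1)}+C\Big)<\infty.\tag{23}$$

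This completes the proof. ∎

### C.4 Proof of Theorem 2

By Proposition 6, Theorems 3 and 4 apply. The two definitions of $\Lambda_\nu$ agree, because an operator norm is comparable to the largest norm of the image of a basis vector. It remains to prove part (a), and the upper bound on the tail in part (b) for slowly growing $t_n$.

**Irreducibility and proximality.** Almost surely, all batch matrices are invertible. Let $M_1,M_2,\dots$ be the matrices of consecutive batches of the data sequence, and put

$$C_i=(M_{2i}M_{2i-1})^{-1}M_{2i-1}M_{2i}\in\mathrm{SL}_d(\mathbb R).$$

Suppose $2i\le m$. Two epochs that begin with these two batches in opposite orders, and agree afterwards, have linear parts $\Pi,\Pi'$ with $\Pi^{-1}\Pi'=C_i$. The Zariski closure in $\mathrm{GL}_d(\mathbb R)$ of the semigroup of epoch matrices is a group, so it contains these $C_i$. We show that finitely many $C_i$ generate a Zariski dense subgroup of $\mathrm{SL}_d(\mathbb R)$.

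Let $\mathcal H$ be the closed group generated by the support of the law of $C_i$. It is invariant under orthogonal conjugation. It contains the commutator of $\mathrm I_d-tuu^\top$ with $M=\mathrm I_d-\frac12e_1e_1^\top$, for $0\le t<1$. Differentiating at $t=0$ shows that its Lie algebra contains

$$uu^\top-(M^{-1}u)(Mu)^\top.$$

If $u$ is not an eigenvector of $M$, the second term has a symmetric part of rank two. So this matrix is not skew-symmetric.

Write $\mathfrak{sl}_d=\mathfrak{so}_d\oplus\mathrm{Sym}_0$. The space $\mathrm{Sym}_0$ of traceless symmetric matrices is irreducible under orthogonal conjugation, so the Lie algebra of $\mathcal H$ projects onto it. Since $\dim\mathrm{Sym}_0>\dim\mathfrak{so}_d$, the Lie algebra meets $\mathrm{Sym}_0$ nontrivially, and hence contains it. As $\mathrm{Sym}_0$ generates $\mathfrak{sl}_d$, we conclude that $\mathcal H=\mathrm{SL}_d(\mathbb R)$. The i.i.d. sequence $(C_i)$ thus generates a dense subgroup almost surely.

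The Lie algebras of the Zariski closures of $\langle C_1,\dots,C_j\rangle$ increase with $j$, so they stabilize at some $\mathfrak h$. Every $C_i$ normalizes $\mathfrak h$, so by density it is an ideal. It is nonzero, because a dense subgroup contains an element with trace greater than $d$, which has infinite order. Hence $\mathfrak h=\mathfrak{sl}_d$. The epoch semigroup is therefore strongly irreducible and proximal for all large $n$.

**The index.** Let $\mathsf k_n$ be the function of Theorem 1 for the epoch matrix $\Pi$. In Theorem 4, take $x=Tu$ and let $T\to\infty$.

For $0<s<\beta$, part (a) gives $\sup_u\mathbb E\|\Pi u\|^s<1$ for large $n$. So $\mathsf k_n(s)<1$, and the Lyapunov exponent is negative by Jensen's inequality.

For $s>\beta$, part (b) and (17) give

$$\mathsf k_n(s)\ge\inf_u\mathbb E\|\Pi u\|^s\ge e^{m(sv-\beta\tau_1-o(1))}>1,$$

provided $v$ is close to $\tau_1$. By log-convexity, $\mathsf k_n(s)=1$ has a unique positive solution $\beta_n$, and $\beta_n\to\beta$.

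Part (b) also shows that every $x$ is moved by some epoch, so there is no common fixed point. Theorem 1 now gives Theorem 2(a).

**Slowly growing thresholds.** Fix $0<s<\alpha$. Number the batches backwards from the end of an epoch, and write the $j$-th step map as $x\mapsto M_{(j)}x+y_{(j)}$. In law,

$$X^{(n)}_\infty=\sum_{j\ge1}M_{(1)}\cdots M_{(j-1)}\,y_{(j)}.$$

For $1\le k\le m$, put

$$U_{n,k}=\mathbb E\big[\|M_{(1)}\cdots M_{(k-1)}\|^s(\|M_{(k)}\|^s+\|y_{(k)}\|^s)\big].$$

This is a U-statistic of the data. Since $\Lambda_\mu(s)<0$, its mean is at most $Ce^{-2c_1k}$ for some $c_1>0$. By (E3), Doob's inequality and the Borel–Cantelli lemma, $\sup_{n\ge kb}U_{n,k}\le C'e^{-c_1k}$ for all $k$, with $C'$ almost surely finite.

The term $j=Km+k$ of the series has $s$-th moment at most $U_{n,m}^KU_{n,k}$. Minkowski's inequality, or subadditivity if $s<1$, gives $\limsup_n\mathbb E\|X^{(n)}_\infty\|^s<\infty$. Thus $\liminf\alpha_n(t_n)\ge\alpha$ whenever $t_n\to\infty$. The matching bound was proved in Section C.2. ∎

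### C.5 Proof of Theorem 5

**(a)** By rotation invariance, $\mathbb E\|M_au\|^s=\mathbb Eg_s(a)$ for every $u$. This gives the formula for $\Lambda_\mu$. Likewise, $\mathbb E[\|M_au\|^s/g_s(a)]=1$ for every $u$.

Since $d\ge2$, the function $g_s$ is bounded away from zero. So $\phi=-\log g_s$ lies in $\Phi$, and $\Lambda(s,\phi)=0$. By (8), $\Psi_1(s)\le\mathbb E\log g_s$.

For the converse, start from a uniform direction. Given the current direction $u$, draw the next sample with density $\|M_au\|^s/g_s(a)$ with respect to $\mu$. By rotation invariance, the direction remains uniform. Each sample therefore has marginal law $\mu$. Write $\widetilde{\mathbb E}$ for expectation under this process. For any $\phi\in\Phi$, Jensen's inequality gives

$$\int e^{\ell\Lambda_{\ell,u}(s,\phi)}\,\mathrm du=\widetilde{\mathbb E}\exp\sum_{i\le\ell}(\phi+\log g_s)(Z_i)\ge e^{\ell(\mu(\phi)+\mathbb E\log g_s)}.$$

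Thus $\Lambda(s,\phi)-\mu(\phi)\ge\mathbb E\log g_s$, as required.

**(b)** In (22), take $\nu=\mu$, $\delta=1/(8C_1)$ and a point with $\eta\|a\|^2=9$. For $\eta\le1$, its cube has Gaussian mass at least $e^{-C/\eta}$. So $\Lambda_\mu(s)\ge s-Cb/\eta$, and $\alpha\le Cb/\eta$.

Since every $\|M_a\|\ge1$, we have $\|M_w\|\le\frac1b\sum_j\|M_{a_j}\|\le\prod_j\|M_{a_j}\|$. For $s\ge2$, take $\phi=-(s-2)\log\|M_a\|$ in (8). This gives

$$\Psi_1(s)\le\Lambda_\mu(2)+b(s-2)\kappa.$$

By (20), $\Lambda_\mu(2)\le-\eta\lambda_{\min}(\Sigma)$ for small $\eta$. Together with (23), this yields

$$\frac{\eta\lambda_{\min}(\Sigma)}{b\kappa}\le\beta\le\frac{Cb}\kappa\log\frac C\kappa.$$

Finally, $\mathbb P(\|a\|^2>y)=\exp\{-(1+o(1))y/(2\lambda_{\max}(\Sigma))\}$ as $y\to\infty$, and

$$\kappa=\int_{2/\eta}^\infty\mathbb P(\|a\|^2>y)\,\frac{\eta\,\mathrm dy}{\eta y-1}.$$

Hence $\eta\log\kappa\to-1/\lambda_{\max}(\Sigma)$, and so $\eta\log\beta\to1/\lambda_{\max}(\Sigma)$. ∎
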